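# When Is Constrained Denoising Worse Than No Denoising?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained denoisers give up some accuracy so that the denoised data have the right distribution. We ask whether they can give up so much that the raw observations would have been more accurate. For the variance constraint this never happens, in any dimension. For the distribution constraint in Gaussian noise it does, and we find the exact worst case in high dimensions.

Suppose that the noise has standard deviation $\sigma$, that the latent coordinates have average variance at most $a^2$, and that the latent distribution is a Gaussian mixture with component standard deviation $\tau$. Then the constrained denoiser is guaranteed to match the raw data in every dimension if and only if $a\le\tau+\sqrt{\tau^2+\sigma^2}$. Without restrictions, its worst-case risk in $\mathbb R^m$ is $2-m^{-1/2+o(1)}$ times that of the raw data. In the other direction, the distribution constraint does no harm for log-concave latent distributions. An exact identity shows that, for every latent distribution, it does no harm on average over the noise level.

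## 1 Introduction

### 1.1 Problem Statement and Motivation

We study a latent variable and an observation in $\mathbb R^m$ related by
$$\Theta\sim G,\qquad Z=\Theta+\sigma N,\qquad N\sim\mathcal N(0,I_m)\text{ independent of }\Theta. \tag{1.1}$$
Throughout, $G$ has a finite second moment, and $F$ is the distribution of $Z$. A denoiser $\delta$ has risk $R(\delta)=\mathbb E\|\delta(Z)-\Theta\|^2$. The posterior mean $\delta_{\mathcal B}$ attains the least risk $R_{\mathcal B}$, but its output is underdispersed relative to $G$.

Jaffe, Ignatiadis and Sen (2025), henceforth JIS, correct this by minimizing the risk under one of three constraints:

- The *variance constraint* matches the mean and covariance of $\delta(Z)$ to those of $\Theta$.
- The *distribution constraint* requires $\delta(Z)\sim G$.
- A *general constraint* matches finitely many chosen functionals of $G$.

We write $R_{\mathcal{VCB}}$, $R_{\mathcal{DCB}}$ and $R_{\mathcal{GCB}}$ for the optimal risks, of which $R_{\mathcal{DCB}}$ is the largest.

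An analyst can always publish $Z$ itself, with risk $R_0:=m\sigma^2$. We call a constraint *safe* for $G$ if its optimal risk is at most $R_0$. JIS prove that the variance constraint is safe when $m=1$ (their Lemma 3.6), and the distribution constraint is safe in all of their simulations. But the available general guarantee is $R_{\mathcal{DCB}}\le2R_{\mathcal B}$. This does not give safety once $R_{\mathcal B}>R_0/2$, which is common when measurements are reliable. Our question is when the constraints are safe, and how large the loss can be when they are not.

### 1.2 Summary of Results

**Guarantees.** The variance constraint is safe in every dimension (Theorem 3.1). If $G$ is log-concave, then $R_{\mathcal{DCB}}\le\sqrt{R_{\mathcal B}R_0}$, so all three constraints are safe (Theorem 3.2).

**Worst-Case Risk.** The distribution constraint is unsafe already for five points on the line (Example 4.1). Our main result, Theorem 4.4, concerns the Gaussian mixtures used in smooth $G$-modeling. In the notation of the abstract, it gives
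$$\lim_{m\to\infty}\ \sup_G\frac{R_{\mathcal{DCB}}}{R_0}=\frac{1+\sigma^2/\ell^2}{1+\sigma^2/a^2},\qquad \ell:=\tau+\sqrt{\tau^2+\sigma^2},$$
and the limit is an upper bound for each $m$. Over all $G$, the worst-case ratio is $2-m^{-1/2+o(1)}$ (Theorem 4.7).

**Heterogeneous Noise.** For every $G$, the average of $R_{\mathcal{DCB}}/R_0$ over $\sigma\in(0,S)$ is at most one (Theorem 5.1). This gives a guarantee for heteroskedastic data that requires nothing of the shape of $G$ (Corollary 5.2).

### 1.3 Related Literature

Variance constraints go back to Louis (1984) and Ghosh (1992), and Kubokawa and Strawderman (2013) study their frequentist dominance properties. The distribution constraint was solved through optimal transport by Freirich, Michaeli and Meir (2021) and García Trillos and Sen (2024).

The bound $R_{\mathcal{DCB}}\le2R_{\mathcal B}$ comes from posterior sampling (Blau and Michaeli, 2018). The same factor is known to occur for uninformative observations, for optimal quantizers (Yan et al., 2021), and in denoising by compression (Donoho, 2002; Weissman and Ordentlich, 2005). Our question needs a single Gaussian denoising problem in which the factor is large while $R_{\mathcal B}$ is close to $R_0$.

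Beyler and Bach (2025) and Liang (2025) study the output distributions of denoisers for smooth densities and small noise. The former show that $R_{\mathcal{DCB}}-R_{\mathcal B}\le\frac52\sigma^4\mathcal I(G)$, where $\mathcal I$ is Fisher information. This bound exceeds the entire gain $R_0-R_{\mathcal B}=\sigma^4\mathcal I(F)$, so it does not decide safety.

We borrow three tools. The contractive flow behind Theorem 3.2 is that of Kim and Milman (2012) and Klartag and Putterman (2023). Our least favorable distributions are random codes, analyzed by soft covering (Han and Verdú, 1993; Hayashi, 2006) and Shannon's lower bound on distortion. Theorem 5.1 applies De Giorgi's interpolation identity (Ambrosio, Gigli and Savaré, 2008, Theorem 3.1.4).

## 2 Preliminaries on Optimal Transport and Gaussian Noise

Put $D:=\delta_{\mathcal B}(Z)$, and let $B$ be its distribution. Every denoiser satisfies $R(\delta)=R_{\mathcal B}+\mathbb E\|\delta(Z)-D\|^2$. In model (1.1), $B$ has a density on the affine hull of the support of $G$, so Brenier's theorem gives
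$$R_{\mathcal{DCB}}=R_{\mathcal B}+W_2^2(B,G) \tag{2.1}$$
(García Trillos and Sen, 2024, Theorem 2.4). Consequently, any $\Theta'\sim G$ on the same probability space as $Z$ yields
$$R_{\mathcal{DCB}}\le R_{\mathcal B}+\mathbb E\|D-\Theta'\|^2. \tag{2.2}$$
Taking $\Theta'=\Theta$ recovers the factor two.

Let $f$ be the density of $F$, and let $C(z):=\operatorname{Cov}(N\mid Z=z)$. Differentiating the convolution gives
$$\delta_{\mathcal B}=\mathrm{id}+\sigma^2\nabla\log f,\qquad C=I_m+\sigma^2\nabla^2\log f,\qquad \sigma^2\frac{\Delta f}{f}(Z)=\mathbb E\big[\|N\|^2-m\mid Z\big]. \tag{2.3}$$
In particular $R_{\mathcal B}=m\sigma^2-\sigma^4\mathcal I(F)$, where $\mathcal I(F)=\mathbb E\|\nabla\log f(Z)\|^2$.

We also use three standard facts about the dependence on $t=\sigma^2$. The information $\mathcal I(F)$ is nonincreasing in $t$, and
$$\frac{d}{dt}h(F)=\frac12\mathcal I(F),\qquad \frac{d}{dt}R_{\mathcal B}=\mathbb E\operatorname{tr}\big(C(Z)^2\big), \tag{2.4}$$
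where $h$ is differential entropy (Stam, 1959; Payaró and Palomar, 2009).

## 3 Guarantees for Constrained Denoising

This section gives two settings in which constraints are safe. The proofs are in Appendix A.

### 3.1 Variance-Constrained Denoising

The first result removes the restriction $m=1$ from Lemma 3.6 of JIS. It holds for any likelihood.

**Theorem 3.1.** *If $\operatorname{Cov}(\Theta)$ is positive definite and $\mathbb E[\delta_0(Z)\mid\Theta]=\Theta$, then $R_{\mathcal{VCB}}\le R(\delta_0)$.*

### 3.2 Distribution-Constrained Denoising

We return to model (1.1), and consider the condition
$$G\text{ has a log-concave density on }\mathbb R^m. \tag{LC}$$
No smoothness is required. For instance, $G$ may be uniform on a convex body.

**Theorem 3.2.** *Under assumption (LC), for every $m$ and $\sigma$,*
$$R_{\mathcal{DCB}}\le\sqrt{R_{\mathcal B}R_0}<R_0.$$

Since $\sqrt{R_{\mathcal B}R_0}\le(R_{\mathcal B}+R_0)/2$, one can match a log-concave distribution exactly and keep at least half of the gain from shrinkage.

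## 4 Worst-Case Risk of Distribution-Constrained Denoising

We now drop (LC). The proofs are in Appendix B.

### 4.1 One Dimension

Write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail.

**Example 4.1** (Equally spaced atoms). Let $G$ be uniform on $n$ points with spacing $d=2.4\sigma$, and let $\delta$ take values in these points. Then $(\delta(Z)-\Theta)^2$ is at least $d^2$ times the number of gaps separating $\delta(Z)$ from $\Theta$.

By the Neyman–Pearson lemma, applied to the two atoms beside a gap, each gap separates them with probability at least $2\bar\Phi(1.2)/n$. Hence
$$R(\delta)\ge\frac{n-1}{n}\,2d^2\,\bar\Phi(1.2)>1.325\,\frac{n-1}{n}\,\sigma^2 .$$
For $n=5$ this is at least $1.06R_0$. Ten moments determine a five-point distribution, so general constraints can be unsafe too.

**Theorem 4.2.** *Let $m=1$ and $\omega(x):=x-\bar\Phi(x)/\varphi(x)$. Then*
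$$1.32<\sup_G\frac{R_{\mathcal{DCB}}}{R_0}\le4\,\mathbb E\big[\omega(|N|)_+^2\big]\approx1.65 .$$

### 4.2 High Dimensions and Smooth $G$-Modeling

The loss in Example 4.1 comes from rounding, so one may hope to remove it by smoothing. Smooth $G$-modeling (Magder and Zeger, 1996; Kim and Sen, 2026; JIS, Example 4.2) assumes that
$$G=G_0*\mathcal N(0,\tau^2I_m)\ \text{ for some probability measure }G_0. \tag{S}$$
We allow $\tau=0$. For $a\ge\tau$ with $a>0$, we also consider
$$\operatorname{tr}\operatorname{Cov}(\Theta)\le ma^2. \tag{V}$$
Define
$$s:=\sqrt{\tau^2+\sigma^2},\qquad \ell:=s+\tau,\qquad \kappa:=1+\frac{\sigma^2}{\ell^2}=\frac{2s}{s+\tau},\qquad \mathsf r:=\frac{1+\sigma^2/\ell^2}{1+\sigma^2/a^2}.$$

**Lemma 4.3.** *Under assumption (S), we have $R_{\mathcal{DCB}}\le\kappa R_{\mathcal B}$.*

Thus smoothing lowers the factor two to $\kappa$. Our main result says that one distribution can nearly attain this factor and nearly maximize the Bayes risk.

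**Theorem 4.4.** *There is an absolute constant $K$ such that, for all $m\ge2$ and all $\sigma,\tau,a$ as above,*
$$\mathsf r-K\sqrt{\frac{\log m}{m}}\ \le\ \sup_{G\text{ satisfying (S), (V)}}\frac{R_{\mathcal{DCB}}}{R_0}\ \le\ \mathsf r .$$
*In particular, the distribution constraint is safe for all such $G$ in all dimensions if and only if*
$$a\le\tau+\sqrt{\tau^2+\sigma^2},\qquad\text{equivalently}\qquad \tau\ge\frac{a^2-\sigma^2}{2a}.$$

So the smoothing needed for safety grows with the spread of the latent distribution. No fixed multiple of the noise level suffices.

**Example 4.5** (Reliability). Call $a^2/(a^2+\sigma^2)$ the reliability. Without smoothing, the worst-case ratio is twice the reliability. The bivariate simulation of JIS has $a^2=0.35$ and $\sigma=1$, so it lies in the safe region. At reliability $0.9$, the worst case is $1.8R_0$, and guaranteeing safety requires $\tau\ge4\sigma/3$.

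JIS also allow a target $\tilde G$ other than $G$ (their Remark 3.11), and fitted targets are typically finite mixtures. For these, the worst case occurs even when the truth is Gaussian.

**Corollary 4.6.** *Let $G=\mathcal N(0,a^2I_m)$ with $a>\tau$. Let $\tilde G$ be a mixture of at most $\big((a^2+\sigma^2)/(\tau^2+\sigma^2)\big)^{m/2}$ Gaussians with covariance $\tau^2I_m$, and suppose that $\int\|\theta\|^2d\tilde G=ma^2$. Then every denoiser with $\delta(Z)\sim\tilde G$ has $R(\delta)\ge\mathsf r R_0$.*

For unrestricted $G$, we can also locate the second-order term.

**Theorem 4.7.** *There are absolute constants $k,K>0$ such that, for all sufficiently large $m$,*
$$2-K\sqrt{\frac{\log m}{m}}\ \le\ \sup_G\frac{R_{\mathcal{DCB}}}{R_0}\ \le\ 2-\frac{k}{\sqrt m}.$$

**Remark 4.8** (Approximate constraints). For the nearly least favorable $G$, both terms of (2.1) equal $(1-o(1))R_0$. Fix $\eta<1$. By the triangle inequality, any denoiser whose output is within $W_2$-distance $\eta\sqrt{R_0}$ of $G$ has risk at least $(1+(1-\eta)^2-o(1))R_0$. The raw data already achieve $\eta=1$. So any proportional improvement of their distribution makes the point estimates worse.

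## 5 Heterogeneous Constrained Denoising

Each unfavorable distribution above was tuned to a noise level. We now show that a loss at some levels is always repaid at lower ones. The proofs are in Appendix C.

Write $F_\sigma$ and $R_{\mathcal{DCB}}(\sigma)$ to display the noise level. Let $T_\sigma$ be the optimal transport map from $F_\sigma$ to $G$. It satisfies the distribution constraint, so its risk $R_{\mathrm{OT}}(\sigma)$ is at least $R_{\mathcal{DCB}}(\sigma)$.

**Theorem 5.1.** *For every $m$, every $G$ and every $S>0$,*
$$\frac1S\int_0^S\frac{R_{\mathrm{OT}}(\sigma)}{m\sigma^2}\,d\sigma=1-\frac{W_2^2(F_S,G)}{mS^2}.$$

The last term is the normalized deconvolution error of the raw data. It equals the average relative gain in denoising accuracy from transporting the data to $G$.

Next, as in Section 5 of JIS, let the noise level be an observed variable $\Xi>0$ independent of $\Theta$. The *conditional* distribution constraint asks that $\delta(Z,\Xi)\sim G$ given $\Xi$. Under the standardized loss $\|\delta-\Theta\|^2/\Xi^2$, its optimal risk is $\mathbb E[R_{\mathcal{DCB}}(\Xi)/\Xi^2]$, and the raw data have risk $m$.

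**Corollary 5.2.** *If $\Xi$ has a nonincreasing density on $(0,\infty)$, then*
$$\mathbb E\big[R_{\mathcal{DCB}}(\Xi)/\Xi^2\big]\le m\qquad\text{for all }m\text{ and all }G. \tag{5.1}$$
*Conversely, (5.1) implies*
$$\mathbb P(\Xi\le u)\ge\mathbb E\big[(u/\Xi)^2\mathbf 1\{\Xi>u\}\big]\qquad\text{for all }u>0.$$
*In particular, for every $\gamma>0$, (5.1) fails for the density proportional to $\sigma^\gamma$ on $(0,1)$.*

## 6 Discussion

Safety separates the constraints of JIS. Matching two moments is always safe, whereas matching ten moments or the full distribution need not be. The distribution constraint is safe if the latent distribution is log-concave, if it is smooth enough relative to its spread, or, under standardized loss, if the noise levels have a nonincreasing density.

Two gaps remain. We do not know the exact constant in Theorem 4.2, or whether the factor $\sqrt{\log m}$ in Theorem 4.7 is needed. Also, our results concern population risk. In particular, Corollary 4.6 treats a fixed target, and does not cover the in-sample error when the target is fitted to the same observations.

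## A Proofs from Section 3

**Proof of Theorem 3.1.** We may assume that $R(\delta_0)<\infty$. Put $\mu=\mathbb E\Theta$, $A=\operatorname{Cov}(\Theta)$ and $Q=\operatorname{Cov}(\delta_0(Z))\succeq A$. Unbiasedness gives $\operatorname{Cov}(\delta_0(Z),\Theta)=A$, so $R(\delta_0)=\operatorname{tr}Q-\operatorname{tr}A$.

The denoiser $\delta=\mu+A^{1/2}Q^{-1/2}(\delta_0-\mu)$ satisfies the variance constraint. Its risk is $2\operatorname{tr}A-2\operatorname{tr}(A^{3/2}Q^{-1/2})$. If $(\alpha_i,u_i)$ and $(q_j,v_j)$ are orthonormal eigensystems of $A$ and $Q$, then
$$R(\delta_0)-R(\delta)=\sum_{i,j}\langle u_i,v_j\rangle^2\big(q_j+2\alpha_i^{3/2}q_j^{-1/2}-3\alpha_i\big).$$
Each term is nonnegative by the arithmetic–geometric mean inequality. ∎

**Proof of Theorem 3.2.** In this proof, subscripts denote the noise variance $t$, so $Z_t=\Theta+\sqrt tN$. Convolution preserves log-concavity, so (2.3) gives $0\preceq C_t\preceq I_m$.

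Fix $\varepsilon\in(0,\sigma^2)$. For $t\ge\varepsilon$, the field $-\frac12\nabla\log f_t$ has bounded Jacobian $(I_m-C_t)/2t$. It therefore generates a flow of diffeomorphisms $X_t$ with $X_\varepsilon=\mathrm{id}$. The heat equation is the continuity equation for this field, so $X_t$ pushes $F_\varepsilon$ to $F_t$.

Let $U_t=X_t^{-1}$ and $J_t=(\nabla X_t)^{-1}=\nabla U_t(X_t)$. Then
$$\partial_tJ_t=-\frac1{2t}J_t\big(I_m-C_t(X_t)\big),\qquad J_\varepsilon=I_m .$$
Hence $J_tJ_t^\top$ is nonincreasing, and $\|J_t\|_{\mathrm{op}}\le1$.

Start the flow from a point with distribution $F_\varepsilon$, and define
$$j(t)=\mathbb E\operatorname{tr}J_t,\qquad W(t)=\mathbb E\|X_t-X_\varepsilon\|^2,\qquad r(t)=\mathbb E\|U_t(Z_t)-\Theta\|^2.$$
The fields involved have bounded Jacobians and linear growth, so we may differentiate under the expectations. Integration by parts gives
$$W'(t)=-\int\langle z-U_t(z),\nabla f_t(z)\rangle\,dz=m-j(t).$$
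Stein's identity, applied to $U_t(Z_t)-\Theta=(U_t(Z_t)-Z_t)+\sqrt tN$, gives
$$r(t)=W(t)+mt+2t\big(j(t)-m\big).$$
Differentiating and using (2.4), we obtain
$$r'(t)=j(t)+2tj'(t)=\mathbb E\operatorname{tr}\big(J_tC_t(X_t)\big)\le\sqrt{m\,R_{\mathcal B}'(t)}.$$
Since $r(\varepsilon)=m\varepsilon$, Cauchy–Schwarz yields $r(\sigma^2)\le m\varepsilon+\sqrt{m\sigma^2R_{\mathcal B}}$.

On the other hand, $U_{\sigma^2}(Z)\sim F_\varepsilon$, so $r(\sigma^2)\ge R_{\mathcal B}+W_2^2(B,F_\varepsilon)$. Let $\varepsilon\to0$ and apply (2.1). The strict inequality holds because $\mathcal I(F)>0$. ∎

## B Proofs from Section 4

### B.1 Proofs from Subsection 4.1

**Proof of Theorem 4.2.** The lower bound follows from Example 4.1 as $n\to\infty$.

For the upper bound, take $\sigma=1$. Let $T$ be the nondecreasing map pushing $F$ to $G$, let $u(z)=\int_0^zT$, and let $u^*$ be the convex conjugate of $u$. Both $u(Z)$ and $u^*(T(Z))=ZT(Z)-u(Z)$ are integrable. For $G$-almost every $\theta$, the function
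$$g_\theta(x)=u(\theta+x)+u^*(\theta)-\theta(\theta+x)$$
is finite, convex and nonnegative. Its derivative is $V_\theta(x)=T(\theta+x)-\theta$ almost everywhere.

Put $V=V_\Theta(N)$, so that $R_{\mathcal{DCB}}\le\mathbb EV^2$. Since $T(Z)=\Theta+V$ has the same distribution as $\Theta$,
$$\mathbb Eg_\Theta(N)=\mathbb E[ZV]=\mathbb E[NV]-\tfrac12\mathbb EV^2 .$$
Convexity and nonnegativity give
$$g_\theta(x)\ge\int_{-\infty}^x(V_\theta)_++\int_x^\infty(V_\theta)_-.$$
By Fubini's theorem,
$$\mathbb Eg_\Theta(N)\ge\mathbb E\Big[V_+\frac{\bar\Phi(N)}{\varphi(N)}+V_-\frac{\bar\Phi(-N)}{\varphi(N)}\Big].$$
Since $\omega<0$ on $(-\infty,0]$, it follows that
$$\tfrac12\mathbb EV^2\le\mathbb E\big[V_+\omega(N)+V_-\omega(-N)\big]\le\mathbb E\big[|V|\,\omega(|N|)_+\big].$$
Cauchy–Schwarz finishes the proof. ∎

### B.2 Proofs from Subsection 4.2

We will use the identities $2s(s-\tau)=\kappa\sigma^2$ and $(s-\tau)^2=(\kappa-1)\sigma^2$.

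**Proof of Lemma 4.3.** Write $Z=X+sN_0$, where $X\sim G_0$ and $N_0$ is an independent standard Gaussian vector. Then $\Theta':=X+\tau N_0$ has distribution $G$, and
$$D-\Theta'=\sigma^2\nabla\log f(Z)+(s-\tau)N_0,\qquad \mathbb E[N_0\mid Z]=-s\nabla\log f(Z).$$
Therefore
$$\mathbb E\|D-\Theta'\|^2=\big(\sigma^4-2\sigma^2s(s-\tau)\big)\mathcal I(F)+m(s-\tau)^2=(\kappa-1)R_{\mathcal B}.$$
Now apply (2.2). ∎

The lower bounds rest on two lemmas. The first says that a mixture with few components is expensive to reach. The second constructs such a mixture whose noisy version is nevertheless almost Gaussian.

**Lemma B.1.** *Let $G_0$ be supported on at most $M$ points. Let $Z$ have a finite second moment and a density satisfying*
$$h(Z)-\log M\ge\tfrac m2\log(2\pi es^2)-m\epsilon \tag{B.1}$$
*for some $\epsilon\ge0$.*

*(i) For every scalar $\alpha$ and every $X\sim G_0$ coupled to $Z$, we have $\mathbb E\|Z-\alpha X\|^2\ge ms^2e^{-2\epsilon}$.*

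*(ii) Suppose also that $\int\|x\|^2dG_0=mb>0$ and $\mathbb E\|Z\|^2=mv$, where $v=b+s^2$. Put $\rho=1-\sigma^2/v$. Then every $\Theta'\sim G_0*\mathcal N(0,\tau^2I_m)$ coupled to $Z$ satisfies*
$$\mathbb E\|\rho Z-\Theta'\|^2\ge m\sigma^2\big((\kappa-1)\rho-2\epsilon\big).$$

*Proof.* We have $h(Z-\alpha X)\ge h(Z\mid X)\ge h(Z)-\log M$. Part (i) follows because Gaussians maximize entropy at a given second moment.

For (ii), enlarge the probability space so that $\Theta'=X+\tau N'$, where $X\sim G_0$ and $N'$ is standard Gaussian and independent of $X$. Write $Z=\alpha X+U$ with $\mathbb E\langle X,U\rangle=0$, and put $mu^2=\mathbb E\|U\|^2$. Then $\alpha^2b+u^2=v$, and $u\ge se^{-\epsilon}$ by (i). Two applications of Cauchy–Schwarz give
$$\tfrac1m\mathbb E\langle Z,\Theta'\rangle\le\alpha b+\tau u=(\alpha b+su)-(s-\tau)u\le v-(s-\tau)u .$$
Since $\mathbb E\|\Theta'\|^2=m\rho v$, we get
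$$\tfrac1m\mathbb E\|\rho Z-\Theta'\|^2\ge-\rho\sigma^2+2\rho(s-\tau)u\ge\rho\sigma^2(\kappa e^{-\epsilon}-1).$$
The claim follows from $\rho\kappa\le2$. ∎

**Lemma B.2.** *There is an absolute constant $m_0$ with the following property. For all $m\ge m_0$ and $\bar b,s>0$, there are points $x_1,\dots,x_M$ whose empirical distribution $G_0$ satisfies, with $b=\frac1m\int\|x\|^2dG_0$ and $F=G_0*\mathcal N(0,s^2I_m)$,*
$$(1-1/m)\bar b\le b\le\bar b,\qquad \mathcal I(F)\le\frac m{b+s^2}+\frac4{s^2}.$$
*Moreover, $Z\sim F$ satisfies (B.1) with $\epsilon=3\sqrt{\log m/m}$.*

*Proof.* By scaling, take $s=1$. Put
$$t=1-1/m,\qquad \lambda=2\sqrt{\log m/m},\qquad M=\big\lceil(1+\bar b/t)^{m/2}e^{\lambda m}\big\rceil.$$
Draw the $x_i$ independently from $\mathcal N(0,\bar bI_m)$. Let $\varphi_t$ denote the $\mathcal N(0,tI_m)$ density, and put $f_t=G_0*\varphi_t$ and $q=\varphi_{\bar b+t}$.

Let $Y=x_1+\sqrt tN$. By symmetry, and Jensen's inequality over $x_2,\dots,x_M$,
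$$\mathbb E\,\mathrm{KL}(f_t\|q)=\mathbb E\log\frac{f_t(Y)}{q(Y)}\le\mathbb E\log\Big(1+\frac{\varphi_t(Y-x_1)}{Mq(Y)}\Big)\le\mathbb E\log\big(1+e^{L-\lambda m}\big),$$
where $L=\frac12\big(\|Y\|^2/(\bar b+t)-\|N\|^2\big)$.

Factoring the difference of squares shows that $L$ is distributed as $c\sum_{i\le m}g_ig_i'$, with $0\le c\le1$ and independent standard normal $g_i,g_i'$. Hence $\mathbb Ee^{\lambda L}\le(1-\lambda^2)^{-m/2}$. Using $\log(1+y)\le y^\lambda/\lambda$, we find
$$\mathbb E\,\mathrm{KL}(f_t\|q)\le\lambda^{-1}e^{-\lambda^2m}(1-\lambda^2)^{-m/2}=O(m^{-3/2}).$$
So $\mathrm{KL}(f_t\|q)\le1/m$ with probability tending to one.

Also, $b/\bar b$ is distributed as $\chi^2_{mM}/(mM)$, and $M/m\to\infty$. Thus $t\bar b\le b\le\bar b$ with probability tending to $1/2$. Both limits are uniform in $\bar b$, so for $m\ge m_0$ we can fix points with both properties.

Among centered isotropic Gaussians, $\varphi_{b+t}$ minimizes $\mathrm{KL}(f_t\|\cdot)$. Therefore
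$$h(f_t)\ge\tfrac m2\log\big(2\pi e(b+t)\big)-\tfrac1m,\qquad\text{while}\qquad h(f_1)\le\tfrac m2\log\big(2\pi e(b+1)\big).$$
By (2.4) and the monotonicity of Fisher information,
$$\mathcal I(F)\le2m\big(h(f_1)-h(f_t)\big)\le\frac m{b+t}+2\le\frac m{b+1}+4 .$$
Finally, $h(f_1)\ge h(f_t)$ and $b+t\ge t(\bar b+t)$ give
$$h(f_1)-\log M\ge\tfrac m2\log(2\pi e)+m\log t-\lambda m-2.$$
This implies (B.1) for large $m$. ∎

**Proof of Theorem 4.4.** Linear shrinkage toward $\mathbb E\Theta$ shows that $R_{\mathcal B}\le R_0a^2/(a^2+\sigma^2)$ under (V). Lemma 4.3 then gives the upper bound.

If $a=\tau$, then $G=\mathcal N(0,\tau^2I_m)$ has $R_{\mathcal{DCB}}=2m\tau^2(1-\tau/s)=\mathsf rR_0$. So let $a>\tau$. After enlarging $K$, we may assume that $m\ge m_0$.

Take $G_0$ from Lemma B.2 with $\bar b=a^2-\tau^2$. Then $G=G_0*\mathcal N(0,\tau^2I_m)$ satisfies (S) and (V). With $v=b+s^2$ and $\rho=1-\sigma^2/v$, the bound on $\mathcal I(F)$ gives
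$$R_{\mathcal B}\ge m\sigma^2\rho-4\sigma^2,\qquad \mathbb E\|D-\rho Z\|^2=\sigma^4\big(\mathcal I(F)-m/v\big)\le4\sigma^2 .$$
Let $\Theta'\sim G$ be optimally coupled to $D$. Since $W_2(B,G)\le\sigma\sqrt m$, the triangle inequality yields
$$W_2^2(B,G)\ge\mathbb E\|\rho Z-\Theta'\|^2-4\sigma^2(\sqrt m+1).$$
By (2.1) and Lemma B.1(ii),
$$R_{\mathcal{DCB}}\ge m\sigma^2\kappa\rho-\sigma^2\big(6\sqrt{m\log m}+4\sqrt m+8\big).$$
Since $v\ge(1-1/m)(a^2+\sigma^2)$, we have $\kappa\rho\ge\mathsf r-4/m$, which proves the lower bound. The last assertion holds because $\mathsf r\le1$ exactly when $a\le\ell$. ∎

**Proof of Corollary 4.6.** Here $Z\sim\mathcal N(0,vI_m)$ with $v=a^2+\sigma^2$. Hence $D=\rho Z$ and $R_{\mathcal B}=m\sigma^2\rho$. The bound on the number of components is (B.1) with $\epsilon=0$. Lemma B.1(ii), applied to $\Theta'=\delta(Z)$, gives $R(\delta)\ge m\sigma^2\kappa\rho=\mathsf rR_0$. ∎

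**Proof of Theorem 4.7.** The lower bound is Theorem 4.4 with $\tau=0$ and $a\to\infty$.

For the upper bound, take $\sigma=1$. Put $\xi=Z-D=\mathbb E[N\mid Z]$ and $\mathcal I=\mathbb E\|\xi\|^2=m-R_{\mathcal B}$, and let $\eta=10^{-4}$. If $\mathcal I\ge\eta\sqrt m$, then $R_{\mathcal{DCB}}\le2R_{\mathcal B}\le2m-2\eta\sqrt m$. So assume that $\mathcal I<\eta\sqrt m$. We improve on posterior sampling by resampling at a slightly smaller noise level.

*Step 1: the coupling.* Let $\beta=(2m)^{-1/2}$ and $t=(1+\beta)^{-2}$, so that $t\ge1/2$ for $m\ge3$. Let $Z_0=\Theta+\sqrt tN$, with the same $N$ as in $Z$, and let $f_0$ be its density. Put
$$D_0=\mathbb E[\Theta\mid Z_0],\qquad \zeta=Z_0-D_0=-t\nabla\log f_0(Z_0),\qquad w=\min\{1,f(Z_0)/f_0(Z_0)\}.$$
With probability $w$, let $\Theta'$ be a fresh draw from the posterior given $Z_0$. Otherwise let $\Theta'=\Theta$. Then $\Theta'\sim G$ and $\mathbb E[\Theta'-\Theta\mid\Theta,N]=w(D_0-\Theta)$. By (2.2),
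$$R_{\mathcal{DCB}}\le2R_{\mathcal B}-2\Gamma,\qquad \Gamma:=\mathbb E\big[w\langle D,D_0-\Theta\rangle\big].$$
Now $D=Z_0+\beta(Z_0-\Theta)-\xi$, and $D_0-\Theta=\sqrt tN-\zeta$ has mean zero given $Z_0$. Hence
$$\Gamma=\beta\,\mathbb E\big[w(t\|N\|^2-\|\zeta\|^2)\big]-\mathbb E\big[w\langle\xi,\sqrt tN-\zeta\rangle\big]. \tag{B.2}$$

*Step 2: the weight.* We have $\mathrm{KL}(f_0\|f)\le\frac m2(t-1-\log t)\le m\beta^2=\frac12$. Pinsker's inequality gives $\mathbb Ew=\int\min(f,f_0)\ge\frac12$. Therefore $\mathbb E[w\|N\|^2]\ge m/2-\sqrt{2m}$.

*Step 3: the score at the smaller noise level.* Direct differentiation gives
$$\Delta\sqrt{ff_0}=\sqrt{ff_0}\,\Big(\frac{\Delta f}{2f}+\frac{\Delta f_0}{2f_0}-\frac14\|\nabla\log f-\nabla\log f_0\|^2\Big).$$
Integrate against smooth cutoffs $\chi(\cdot/R)$ increasing to one. The left side tends to zero because $\sqrt{ff_0}$ is integrable. By (2.3) and Cauchy–Schwarz,
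$$\int\sqrt{ff_0}\,\|\nabla\log f-\nabla\log f_0\|^2\le2\sqrt{2m}\,(1+1/t)\le6\sqrt{2m}.$$
Since $\min(f,f_0)$ is at most both $f$ and $\sqrt{ff_0}$, we conclude that
$$\mathbb E[w\|\zeta\|^2]\le2\mathcal I+12\sqrt{2m}\le19\sqrt m.$$

*Step 4: the term $\langle\xi,N\rangle$.* Regard $\xi=-\nabla\log f$ as a function of $z$, and put $q=(\|\xi\|^2+\varepsilon)^{1/2}$. Then $\nabla q=(I_m-C)\xi/q$. All posterior moments of $N$ are integrable, so integration by parts gives
$$\int q\,\Delta f=\mathbb E\big[\xi^\top(I_m-C)\xi/q\big].$$
Together with (2.3), this yields $\mathbb E[\xi^\top C\xi/q]\le(1+\sqrt{2m})\sqrt{\mathcal I+\varepsilon}$. Applying Cauchy–Schwarz and letting $\varepsilon\to0$, we obtain
$$\mathbb E|\langle\xi,N\rangle|\le\mathcal I+\mathbb E\sqrt{\xi^\top C\xi}\le\mathcal I+\sqrt{\mathcal I(1+\sqrt{2m})}.$$

*Step 5: conclusion.* By Steps 2 and 3, the first term in (B.2) is at least $\beta m/5>0.14\sqrt m$ for large $m$. By Steps 3 and 4, the second has absolute value at most
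$$\eta\sqrt m+\sqrt{2\eta m}+\sqrt{19\eta m}\le0.07\sqrt m.$$
Thus $\Gamma\ge0.07\sqrt m$, and $R_{\mathcal{DCB}}\le2m-0.14\sqrt m$. ∎

## C Proofs from Section 5

**Proof of Theorem 5.1.** Define
$$\Lambda(\sigma)=\sup\Big\{2\,\mathbb E\langle N,\Theta'-\Theta\rangle-\frac1\sigma\mathbb E\|\Theta'-\Theta\|^2\Big\},$$
where the supremum is over all couplings of $\Theta'\sim G$ with $(\Theta,N)$. This set of couplings does not depend on $\sigma$.

The expression in braces equals $m\sigma-\mathbb E\|\Theta+\sigma N-\Theta'\|^2/\sigma$. Hence
$$\Lambda(\sigma)=m\sigma-W_2^2(F_\sigma,G)/\sigma,$$
and the supremum is attained at $\Theta'=T_\sigma(\Theta+\sigma N)$. Taking $\Theta'=\Theta$ shows that $0\le\Lambda(\sigma)\le m\sigma$, so $\Lambda(0+)=0$.

As a function of $1/\sigma$, $\Lambda$ is a finite-valued supremum of affine functions. It is therefore convex and locally Lipschitz. Wherever it is differentiable, its derivative agrees with that of the affine function attaining the supremum. Thus $\Lambda'(\sigma)=R_{\mathrm{OT}}(\sigma)/\sigma^2$ almost everywhere. Integrating over $(0,S)$ proves the identity. ∎

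**Proof of Corollary 5.2.** A nonincreasing density is a mixture of uniform densities on intervals $(0,S)$. So (5.1) follows from Theorem 5.1.

For the converse, fix $u>0$, and take $G=G_0$ from Lemma B.2 with $s=u$ and $\bar b=mu^2$. Fix $\sigma>u$. By monotonicity, $\mathcal I(F_\sigma)\le5/u^2$, and (B.1) with $s=u$ holds for $Z\sim F_\sigma$.

The first fact gives $R_{\mathcal B}=m\sigma^2-O(1)$ and $W_2(B,F_\sigma)=O(1)$ as $m\to\infty$. The second gives $W_2^2(F_\sigma,G)\ge(1-o(1))mu^2$, by Lemma B.1(i). Therefore
$$\liminf_{m\to\infty}\frac{R_{\mathcal{DCB}}(\sigma)}{m\sigma^2}\ge1+\frac{u^2}{\sigma^2}.$$
Fatou's lemma and (5.1) now give $\mathbb E[(1+u^2/\Xi^2)\mathbf 1\{\Xi>u\}]\le1$, which is the stated condition.

For the density $(1+\gamma)\sigma^\gamma$ on $(0,1)$, the condition reads $1\ge(1+\gamma)\int_1^{1/u}y^{\gamma-2}dy$. This fails for small $u$. ∎
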